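# Finite-Sample Confidence Bands for Shape-Constrained Stochastic Frontiers with Firm-Specific Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a stochastic frontier model in which every firm has its own unknown noise and inefficiency distributions. In Model I the noise is normal with an arbitrary variance, and inefficiency has any nonincreasing density. In Model II the noise has any nonnegative characteristic function, and the characteristic function of inefficiency stays in a known sector, which covers all convex densities and all half-normal mixtures. One cross-section identifies the frontier, provided in Model II that the characteristic function of output has no zero. Symmetry of the noise alone does not suffice.

For a monotone, or monotone and concave, frontier with a known bound, we construct a simultaneous confidence band that is valid at every sample size. It needs no bandwidth and no knowledge of the noise law. Under regularity conditions, its interior width in Model II has the order of the root of $n\delta^{1+p/s}v(1/\delta)^2=\log(1/\delta)$. Here $p$ is the number of inputs, $s=1$ (monotone) or $s=2$ (concave), and $v$ describes the decay of the noise characteristic function. Without noise these are the FDH and DEA rates up to a logarithm. We prove a matching lower bound in Model II for every normal scale mixture noise, subject to a bound on its typical scale. In Model I the upper bound holds with $n$ divided by a power of $\log n$.

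**Key Words:** Stochastic Frontier Analysis, Unobserved Heterogeneity, Shape Constraints, Confidence Bands, Minimax Rates.

**JEL Classification:** C12, C14, D24

## 1 The Background and The Basic Model

Efficiency analysis has long sought to combine two approaches. Envelopment estimators (FDH and DEA) use only the shape of the technology, but they exclude noise. Stochastic frontiers (Aigner, Lovell and Schmidt, 1977) admit noise, but they rely on distributional assumptions.

Simar, Van Keilegom and Zelenyuk (2017, henceforth SVKZ), following Kumbhakar et al. (2007), leave the frontier unspecified and let noise and inefficiency vary with inputs and environmental factors. To reach the level of the frontier they assume a normal and a half-normal law, whose scales are smooth functions of observed variables. We ask what can be done when the two laws have no parametric form and change arbitrarily from firm to firm.

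We observe $(X_i,Y_i)$, $i=1,\dots,n$, with $n\ge2$ and

$$Y=m(X)-U+V=m(X)-\varepsilon. \tag{1.1}$$

The vector $X\in[0,1]^p$ contains the variables that shift the frontier $m$. Each firm also has a *type*, which may depend on $X$ in any way. The type includes the environmental factors $Z$, which need not be observed. Given the type, $U\ge0$ and $V$ are independent. We write $\varphi$ for characteristic functions and consider two sets of restrictions.

**Model I.** Given the type, $V\sim N(0,\sigma^2)$ for some $\sigma\ge0$, and $U$ has a nonincreasing density on $(0,\infty)$, possibly with an atom at zero.

**Model II.** Given the type, $\varphi_V\ge0$, and for all $t>0$,

$$\varphi_U(t)\in\Sigma=\{re^{i\vartheta}:r\ge0,\ 0\le\vartheta\le\pi-\kappa\},$$

where $\kappa\in(0,\pi/2]$ is fixed by the analyst.

Since $\sigma$ varies with the type, both models contain every normal scale mixture as a noise law, including Laplace, logistic and Student noise. With $\kappa=\pi/2$, Model II asks that the sine and cosine transforms of $U$ be nonnegative. This holds for $U=0$, for the half-normal, for every convex density (by Pólya's criterion), and for mixtures of these. Neither model requires moments or any smoothness of the laws in $x$.

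Given $X$ alone, $U$ and $V$ are in general dependent. When moments exist, the third central moment of $Y$ given $X$ is

$$r_3=-E(U-EU)^3-3\,\mathrm{Cov}(U,V^2).$$

It can therefore have the "wrong" sign in the population if the more efficient firms are the noisier ones. Corrections based on skewness are then unavailable.

Earlier work removes parametric assumptions in other ways.

- Goldenshluger and Tsybakov (2004) estimate an endpoint under known noise, and Hall and Simar (2002) under vanishing noise.
- Kneip, Simar and Van Keilegom (2015) allow normal noise with one unknown variance.
- Florens, Simar and Van Keilegom (2020), the closest work, allow unknown symmetric noise and model inefficiency with Laguerre polynomials.
- Kuosmanen and Kortelainen (2012) impose the DEA axioms, but split the residual parametrically.
- Parmeter et al. (2024) develop asymptotic inference in the SVKZ framework, and Ben-Moshe and Genesove (2025) obtain moment bounds that they implement with panel data.

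These methods separate noise from inefficiency by treating them as independent given the observed covariates. To our knowledge, neither identification under arbitrary latent heterogeneity of both laws nor a shrinking finite-sample band under unknown noise has been available.

We borrow several ideas. That symmetric noise leaves the phase of a characteristic function intact is the basis of Delaigle and Hall (2016) and Florens et al. (2020). Probing for an edge at a chosen frequency appears in Goldenshluger, Tsybakov and Zeevi (2006). Inverting multiscale tests under shape constraints follows Dümbgen (2003), and our product statistics are of the kind studied by Waudby-Smith and Ramdas (2024). For observation-specific noise without inefficiency, see Devroye et al. (2023).

Section 2 derives two moment inequalities and identifies the frontier. Section 3 constructs the band, and Section 4 bounds its width from above and below. Section 5 gives examples and Section 6 concludes. The longer proofs are in Appendix A.

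## 2 Identification of the Frontier

### 2.1 Two moment inequalities

If a candidate frontier is off by $\Delta$, its residual is $\varepsilon+\Delta$. We look for a function of the residual whose mean has one sign near $\Delta=0$ and the other sign half a period away, *for every type*. Such inequalities survive any pooling of firms.

In Model I, take any $\eta\in(0,1/20]$ and put

$$\beta=e^{-1/(42\eta)},\qquad \psi=\tfrac12\Psi',\qquad \Psi(y)=-e^{-\eta^2(y+2\pi)^2/2}\cos(y+3\eta/2).$$

In Model II, put

$$\eta=\kappa/8,\qquad\beta=0,\qquad\psi(y)=\frac4\eta\int_{1-\eta/4}^1\sin(uy+4\eta)\,du.$$

We measure the visibility of the frontier at frequency $t$ by

$$\gamma(t)=E\big[e^{-\sigma^2t^2/2}\,1\{tU\le1\}\big]\quad\text{(Model I)},\qquad \gamma(t)=\min_{0\le u\le t}|\varphi_\varepsilon(u)|\quad\text{(Model II)}.$$

In this section all laws are conditional on $X=x$. Later we write $\gamma_x$.

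**Lemma 2.1.** *In either model, $|\psi|\le1$ and $\int\psi^2\le C/\eta$ for an absolute constant $C$. For all $t>0$ and $\Delta\in\mathbb R$,*

$$E\psi(t(\varepsilon+\Delta))\ge-\beta\qquad\text{if }|t\Delta|\le\eta, \tag{2.1}$$

$$E\psi(t(\varepsilon+\Delta))\le-\tfrac14\eta^2\gamma(t)+2\beta\qquad\text{if }\big||t\Delta|-\pi\big|\le\eta. \tag{2.2}$$

### 2.2 The frontier level

**Theorem 2.2.**

*(a) In Model I, the law of $Y$ given $X=x$ determines $m(x)$.*

*(b) In either model, suppose that $\varphi_Y(\cdot\,|x)$ has no real zero. Let $\vartheta_x$ be its continuous argument with $\vartheta_x(0)=0$. Then for all $t>0$,*

$$\frac{\vartheta_x(t)}t\le m(x)\le\frac{\vartheta_x(t)+\pi}t,\qquad\text{so that}\qquad m(x)=\sup_{t>0}\frac{\vartheta_x(t)}t. \tag{2.3}$$

*Proof.* (a) Suppose that the laws of $\varepsilon$ and $\varepsilon+\Delta$ both belong to Model I, with $\Delta\ne0$. Take $t=\pi/|\Delta|$. Apply (2.1) to $\varepsilon+\Delta$ with offset zero, and (2.2) to $\varepsilon$. This gives $\eta^2\gamma(t)\le12e^{-1/(42\eta)}$ for every $\eta\le1/20$. Since $\gamma(t)>0$, this fails as $\eta\to0$.

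(b) We have $\operatorname{Im}\varphi_\varepsilon(t)\ge0$ for $t>0$. In Model II this is immediate. In Model I it holds because a nonincreasing density has a nonnegative sine transform. The continuous argument of $\varphi_\varepsilon$ therefore stays in $[0,\pi]$, and it equals $tm(x)-\vartheta_x(t)$. ∎

With three moments, $\vartheta_x(t)/t=r_1(x)-r_3(x)t^2/6+o(t^2)$, where $r_1(x)=E(Y|x)$. The two regressions from which SVKZ build their frontier are thus the first Taylor coefficients of a curve whose supremum is the frontier itself.

Moreover, if $Z$ is observed and the means exist, then $E(U|x,z)=m(x)-E(Y|x,z)$. Mean inefficiency and its elasticities are therefore identified without a scale family.

The condition $\varphi_V\ge0$ cannot be weakened to symmetry, even at a textbook distribution.

**Proposition 2.3.** *Let $Y=m-U+V$ with independent $U\sim\mathrm{Exp}(1)$ and $V\sim N(0,\sigma^2)$. For every $0<\delta\le\min(\sigma,1/10)$, the same law of $Y$ arises from the frontier $m-\delta$ and two types of firms. One type has $U\sim\mathrm{Exp}(1)$, the other has $U=0$, and both have symmetric noise.*

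## 3 A Finite-Sample Confidence Band

Fix $M\ge1$. Let $\mathcal M_1$ be the set of coordinatewise nondecreasing functions from $[0,1]^p$ to $[-M,M]$, and let $\mathcal M_2$ be the set of its concave members. These are the FDH and DEA technologies. In Model I we take $\eta=1/(42\log n)$ from now on, so that $\beta=1/n$.

A *triple* $(Q,t,g)$ consists of:

- a dyadic cube $Q\subset[0,1]^p$, with side $2^{-q}$ and centre $x_Q$;
- a frequency $t=t_j=(1+\eta/8)^j/(2M)$, with $j\ge0$;
- an affine function $g(x)=b_0+2^qb'(x-x_Q)$ whose $p+1$ coefficients are multiples of $\eta/(4(p+1)t)$ in $[-4M,4M]$.

Let $G_j$ be the number of such functions $g$ for given $Q$ and $t_j$. A function $\theta$ *fits* the triple if $\sup_Q|\theta-g|\le\eta/t$. We *reject* the triple if, for some integer $l\ge2$,

$$\prod_{i:X_i\in Q}\Big[1-2^{-l}\big\{\psi\big(t(g(X_i)-Y_i)\big)+\beta\big\}\Big]\ge\frac w\alpha,\qquad w=5(q+1)^2(j+1)^2l^2\,2^{qp}G_j. \tag{3.1}$$

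Let $\mathcal C_n$ be the set of $\theta\in\mathcal M_s$ that fit no rejected triple. The band is

$$\underline m(x)=\inf_{\theta\in\mathcal C_n}\theta(x),\qquad\overline m(x)=\sup_{\theta\in\mathcal C_n}\theta(x).$$

Both limits are set to zero if $\mathcal C_n$ is empty.

**Theorem 3.1.** *Let $m\in\mathcal M_s$ and let the design be arbitrary. Suppose that, given the design, the $\varepsilon_i$ are independent and each has some law in the chosen model. Then for every $n\ge2$ and $\alpha\in(0,1)$,*

$$P\big(\underline m(x)\le m(x)\le\overline m(x)\text{ for all }x\big)\ge1-\alpha.$$

*Proof.* Condition on the design and take a triple that $m$ fits. The factors in (3.1) are independent and positive, and by (2.1) their means are at most one. By Markov's inequality, (3.1) has probability at most $\alpha/w$. The sum of $1/w$ over all triples and all $l$ is at most $(\pi^2/6)^3/5<1$. Hence $m\in\mathcal C_n$ with probability at least $1-\alpha$. ∎

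## 4 The Width of the Band

### 4.1 Upper bound

Now let the pairs $(X_i,Y_i)$ be i.i.d. Let $L\ge1$, and let $v:[0,\infty)\to(0,1]$ be continuous and nonincreasing, with $v(t)\ge e^{-L(1+t^2)}$. We assume the following.

- **(C1)** $X$ has a density at least $1/L$ on $[0,1]^p$.
- **(C2)** For every $x$, the law of $\varepsilon$ given $X=x$ has a density bounded by $L$.
- **(C3)** $\gamma_x(t)\ge v(t)/(L(1+t))$ for all $x$ and $t$.

In (C3), the factor $1/(1+t)$ reflects the jump of the inefficiency density at zero, and $v$ is the attenuation caused by noise. The band uses neither $L$ nor $v$. All balls below are taken in the maximum norm.

**Theorem 4.1.** *Assume either model, (C1)–(C3), and $m\in\mathcal M_s$. There is a constant $K=K(p,L,M,\alpha)$ with the following property. Let $h,\delta\in(0,1)$ satisfy*

$$n\,\eta^{p+5}h^p\,\delta\,v(1/\delta)^2\ge\log\frac1{\eta h\delta}. \tag{4.1}$$

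*Call $x$ regular if the ball of radius $h$ around $x$ lies in $[0,1]^p$ and, on this ball, $m$ is within $\eta\delta$ of a constant ($s=1$) or of an affine function ($s=2$). Then, with probability at least $1-\delta$,*

$$|\theta(x)-m(x)|\le K\delta\qquad\text{for all }\theta\in\mathcal C_n\text{ and all regular }x.$$

Call $m$ *$s$-smooth* if, on every ball of radius $h$ in $[0,1]^p$, it is within $Lh^s$ of a constant ($s=1$) or of an affine function ($s=2$). For a suitable $L$, this covers Lipschitz frontiers and frontiers with a Lipschitz gradient, respectively. Let $\mathcal X_0=[1/4,3/4]^p$. For real $n>0$, define $\delta_n$ as the unique root in $(0,1)$ of

$$n\,\delta^{1+p/s}\,v(1/\delta)^2=\log(1/\delta). \tag{4.2}$$

**Corollary 4.2.** *Assume in addition that $m$ is $s$-smooth. Put $n'=n$ in Model II and $n'=n/(\log n)^{2p+6}$ in Model I. With probability at least $1-C\delta_{n'}$,*

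$$\sup_{\mathcal X_0}(\overline m-\underline m)\le C\delta_{n'}.$$

*The constant $C$ depends only on $p,L,M,\alpha$ and, in Model II, $\kappa$.*

By Theorem 3.1, the midpoint of the band estimates $m$ at the same rate with probability at least $1-\alpha-C\delta_{n'}$. Since $C$ does not depend on $v$, the noise law may change with $n$.

### 4.2 Lower bound

Let $G$ be any law on $[0,\infty)$ with $G([0,1])\ge3/4$, and put

$$v(t)=\int e^{-\sigma^2t^2/2}\,dG(\sigma).$$

Let $P_0$ be the following homoskedastic model. The variables $X$, $U$, $V$ are independent, $X$ is uniform, $U\sim\mathrm{Exp}(1)$, $\varphi_V=v$, and the frontier is $m_0(x)=p^{-1}\sum_r(x_r-x_r^2/4)$.

Take $L\ge3$. Let $\mathcal P$ be the set of laws in Model II that satisfy (C1)–(C3) with this $v$ and have an $s$-smooth frontier in $\mathcal M_s$. It contains $P_0$.

**Theorem 4.3.** *There are constants $c,C>0$, depending only on $p$, such that the following holds for $s\in\{1,2\}$, every such $G$, and every $n$.*

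*(a) Any band with simultaneous coverage at least $1-\alpha$ over $\mathcal P$ has width at least $c\delta_n$ somewhere in $\mathcal X_0$, with $P_0$-probability at least $1-2\alpha-C\delta_n^{1/8}$.*

*(b) Any estimator $\widehat m$ satisfies*

$$\sup_{P\in\mathcal P}P\Big(\sup_{\mathcal X_0}|\widehat m-m|\ge c\delta_n/2\Big)\ge\tfrac12-C\delta_n^{1/8}.$$

Thus $\delta_n$ is the minimax rate over $\mathcal P$, including its logarithmic factor, for each of these noise laws. In Model II a single band attains all these rates, and knowing $v$ would not improve their order.

## 5 Examples

We first interpret the conditions. In Model I the distribution function of $U$ is concave for each type. Hence

$$\gamma_x(t)\ge\frac1{1+t}\,E\big[e^{-\sigma^2t^2/2}1\{U\le1\}\,\big|\,x\big].$$

In Model II, projection on the bisector of $\Sigma$ gives

$$|\varphi_\varepsilon(t|x)|\ge\sin(\kappa/2)\,E\big[\varphi_V(t)|\varphi_U(t)|\,\big|\,x\big].$$

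In both cases the averaged terms are nonnegative. So (C3) only needs a fixed share of informative firms at each $x$, and we need not know which firms they are.

For example, take the normal and half-normal specification of SVKZ with arbitrary firm-specific scales. Condition (C2) holds if $\sigma_U+\sigma_V$ is bounded away from zero. Condition (C3) holds with $v(t)=e^{-\bar\sigma^2t^2/2}$ if a fixed share of the firms at each $x$ have $\sigma_V\le\bar\sigma$ and bounded $\sigma_U$.

Solving (4.2) gives the following orders.

| Noise | Order of $\delta_n$ |
|---|---|
| None, or none for a fixed share of firms | $(\log n/n)^{s/(s+p)}$ |
| Normal with $\sigma=n^{-a}$, $a>0$ | $\max\{(\log n/n)^{s/(s+p)},\ \sigma/\sqrt{\log n}\}$ |
| $v(t)\asymp(1+t)^{-b}$ (Laplace: $b=2$) | $(\log n/n)^{1/(1+2b+p/s)}$ |
| Logistic or Student | $1/\log n$ |
| Normal with fixed variance | $1/\sqrt{\log n}$ |

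Apart from the logarithm, the first row is the FDH rate $n^{-1/(p+1)}$ for $s=1$ (Park, Simar and Weiner, 2000) and the DEA rate $n^{-2/(p+2)}$ for $s=2$ (Kneip, Park and Simar, 1998). The number of variables that affect only noise or inefficiency appears nowhere. If $m$ is affine and $s=2$, Theorem 4.1 applies with $h=1/4$, and $p$ also drops out of the power of $n$.

## 6 Conclusions

The level of a stochastic frontier can be recovered from one cross-section under qualitative restrictions, even when no two firms share a distribution. Combined with the FDH or DEA axioms and a bound on the frontier, these restrictions give a band that is valid in finite samples. Its width adapts to the presence and the smoothness of the noise.

Three limitations remain. We prove optimality only in Model II. The constants are not optimized, and those of Model I are large. Finally, the band is the envelope of a nonconvex set, and we have not studied its efficient computation.

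## A Appendix: Technical Details

### A.1 Proof of Lemma 2.1

Both models are closed under positive scaling, so we take $t=1$.

**Model II.** We have $|\psi(y)|\le\min\{1,8/(\eta|y|)\}$, which gives the two bounds on $\psi$. Since $\Sigma$ is a closed convex cone, $\varphi_\varepsilon(u)=|\varphi_\varepsilon(u)|e^{i\vartheta}$ for some $\vartheta\in[0,\pi-8\eta]$. Thus

$$E\sin(u(\varepsilon+\Delta)+4\eta)=|\varphi_\varepsilon(u)|\sin(\vartheta+4\eta+u\Delta).$$

Let $u\in[1-\eta/4,1]$. If $|\Delta|\le\eta$, the sine is positive. If $||\Delta|-\pi|\le\eta$, then $u\Delta$ is within $2\eta$ of $\pm\pi$, and the sine is at most $-\sin2\eta\le-\eta$. Averaging over $u$ proves (2.1) and (2.2).

**Model I.** The bounds on $\psi$ follow from $|\Psi'(u-2\pi)|\le(1+\eta^2|u|)e^{-\eta^2u^2/2}$.

By Khinchine's representation (Feller, 1971, Section V.9), $U$ is the product of a variable $S\ge0$ and an independent uniform variable on $[0,1]$. Condition on $(S,\sigma)$ and put $\Psi_\sigma(y)=E\Psi(y-V)$. The conditional mean of $\psi(\varepsilon+\Delta)$ is

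$$T=\frac{\Psi_\sigma(\Delta+S)-\Psi_\sigma(\Delta)}{2S},$$

read as a limit when $S=0$. Also $\gamma(1)=E[e^{-\sigma^2/2}\min(1,1/S)]$. It therefore suffices to prove both inequalities for fixed $(S,\sigma)$.

Put $\rho=1/(1+\eta^2\sigma^2)$ and $a=\sqrt\rho\,e^{-\rho\sigma^2/2}$. A Gaussian integral gives

$$\Psi_\sigma(y)=-a\,F(\rho(y+2\pi)),\qquad F(z)=R(z)\cos(z+3\eta/2),\qquad R(z)=e^{-\eta^2z^2/(2\rho)}.$$

*Case $\sigma^2>1/(20\eta)$.* Here $\rho\sigma^2\ge1/(21\eta)$, so $a\le\beta$. Also $|\Psi_\sigma'|\le a\rho(1+\eta/\sqrt\rho)\le2a$, so $|T|\le\beta$. Since $e^{-\sigma^2/2}\le\beta$, both inequalities hold.

*Case $\sigma^2\le1/(20\eta)$.* Here $1-\rho\le\eta/20$. The number $\Delta+2\pi$ is within $\eta$ of $j\pi$, where $j=2$ in (2.1) and $j\in\{1,3\}$ in (2.2). Hence $z_0=\rho(\Delta+2\pi)$ satisfies

$$3\le z_0\le10\rho,\qquad z_0+3\eta/2=j\pi+b\quad\text{with }0\le b\le5\eta/2.$$

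It follows that $R(z_0)\ge0.8$ and that $R(z_0+r)\le R(z_0)e^{-3\eta^2r}$ for $r\ge0$. Consider

$$d(r)=(-1)^j\{F(z_0)-F(z_0+r)\}=R(z_0)\cos b-R(z_0+r)\cos(b+r).$$

For $r\le\pi$ we have $\cos(b+r)\le\cos b$, so

$$d(r)\ge0.8\cos b\,(1-e^{-3\eta^2r})\ge\eta^2r.$$

For $r>\pi$,

$$d(r)\ge0.8(\cos b-e^{-9\eta^2})\ge0.8\,(8-25/8)\,\eta^2\ge\eta^2.$$

Therefore

$$(-1)^jT=\frac{a\,d(\rho S)}{2S}\ge\frac{a\rho\eta^2}2\min(1,1/S)\ge\frac{\eta^2}4e^{-\sigma^2/2}\min(1,1/S).$$

This gives (2.1) for $j=2$ and (2.2) for $j\in\{1,3\}$. ∎

### A.2 Proofs of Theorem 4.1 and Corollary 4.2

Write $v_\delta=v(1/\delta)$ and $\Lambda=\log(1/(\eta h\delta))>1$. We take $K\ge16$. Constants denoted $c$ or $C$, with or without a subscript, depend only on $(p,L,M)$ and not on $K$.

Call a triple *detectable* if

$$\sup_Q\big||t(g-m)|-\pi\big|\le\eta,\qquad t\le\frac4{K\delta},\qquad\mathrm{vol}(Q)\ge c_0K\eta^ph^p\delta t, \tag{A.1}$$

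where $c_0$ is fixed in Step 1. The set of detectable triples is not random.

**Step 1. If $\theta\in\mathcal M_s$ and $|\theta(x)-m(x)|>K\delta$ at a regular $x$, then $\theta$ fits a detectable triple.**

We begin with a doubling argument, as in Poláčik, Quittner and Souplet (2007). Put

$$D=\theta-m,\qquad A_k=2^kK\delta,\qquad r_k=(1-2^{-1/p})2^{-k/p}h,$$

so that $\sum_{k\ge0} r_k=h$. Start at $x_0=x$. If the ball of radius $r_k$ around $x_k$ contains a point where $|D|>A_{k+1}$, call this point $x_{k+1}$. Since $|D|\le2M$, the process stops at some $k$.

Write $A=A_k<2M$ and $r=r_k$. Then $|D(x_k)|>A$, and $|D|\le2A$ on the ball $B$ of radius $r$ around $x_k$. This ball lies within distance $h$ of $x$.

Let $\ell$ be the constant or affine approximation to $m$ given by regularity, and put $f=\theta-\ell$. Then $f$ is nondecreasing if $s=1$ and concave if $s=2$. Moreover $|f|\le3A$ on $B$, and $|f(x_k)|\ge0.9A$.

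We claim that $B$ contains a cube of side at least $\eta r/301$ on which

$$|f-\Delta|\le\eta A/100,\qquad\text{for some }\Delta\text{ with }0.9A\le|\Delta|\le3A. \tag{A.2}$$

Let $s=1$ and $f(x_k)>0$. Divide the segment from $x_k$ to $x_k+(r,\dots,r)$ into $\lceil300/\eta\rceil$ equal pieces. On one of them $f$ increases by at most $\eta A/100$. By monotonicity, (A.2) holds on the cube having this piece as its diagonal. If $f(x_k)<0$, use the opposite direction.

For $s=2$, concavity gives $|f(x')-f(x_k)|\le6A|x'-x_k|/r$ on $B$. Take $\Delta=f(x_k)$ and the ball of radius $\eta r/600$ around $x_k$. This proves the claim.

The cube just found contains a dyadic cube $Q$ of side at least $\eta r/1204$. Since $t_0|\Delta|\le3$, there is a grid frequency $t$ with $\pi-\eta/2\le t|\Delta|\le\pi$. In particular $t\le4/A\le4/(K\delta)$.

By (A.2), $|\ell+\Delta|\le2M$ on $Q$, so the coefficients of $\ell+\Delta$ lie in $[-4M,4M]$. Rounding them towards zero gives a grid function $g$ with $|g-\ell-\Delta|\le\eta/(4t)$ on $Q$. On $Q$ we then have

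$$|\theta-g|\le\frac{\eta A}{100}+\frac\eta{4t}\le\frac\eta t,\qquad t|g-m-\Delta|\le\frac\eta4+t\eta\delta\le\frac\eta2.$$

So $\theta$ fits the triple, and the first two conditions in (A.1) hold. Finally,

$$\mathrm{vol}(Q)\ge c\,\eta^ph^p2^{-k}=c\,\eta^ph^pK\delta/A\ge c_0K\eta^ph^p\delta t.$$

**Step 2. For large $K$, all detectable triples are rejected with probability at least $1-\delta$.**

Fix a detectable triple. Put $P_Q=P(X\in Q)\ge\mathrm{vol}(Q)/L$ and

$$W_i=1\{X_i\in Q\}\big\{\psi(t(g(X_i)-Y_i))+\beta\big\}.$$

Since $1/(2M)\le t\le1/\delta$, condition (C3) gives $\gamma_x(t)\ge cv_\delta/t$. By (4.1) and (A.1), $\eta^2v_\delta/t\ge K/(4n)\ge K\beta/4$. For large $K$, Lemma 2.1 and (C2) therefore give

$$EW_i\le-P_Q\,\frac{c_1\eta^2v_\delta}t,\qquad EW_i^2\le P_Q\,\frac{C_1}{\eta t},$$

where we may assume $c_1\le1\le C_1$.

Let $\lambda=2^{-l}$ be the largest power of two not exceeding $c_1\eta^3v_\delta/(4C_1)$. Then $l\ge2$ and $|\lambda W_i|\le1/2$. Using $(1-u)^{-1}\le1+u+2u^2$ for $|u|\le1/2$, we get

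$$E(1-\lambda W_i)^{-1}\le1-\frac{\lambda P_Qc_1\eta^2v_\delta}{2t}\le\exp\big(-cK\eta^{p+5}h^p\delta v_\delta^2\big).$$

Apply Markov's inequality to the reciprocal of the product in (3.1) and use (4.1). The triple escapes rejection with probability at most $(w/\alpha)e^{-cK\Lambda}$.

It remains to count. For detectable triples,

$$2^{qp}\le C(\eta h\delta)^{-p},\qquad j\le\frac C{\eta\delta},\qquad G_j\le\Big(\frac C{\eta\delta}\Big)^{p+1}.$$

Also $l\le C(\eta\delta)^{-2}$, because $v_\delta\ge e^{-L(1+\delta^{-2})}$. So both $w$ and the number of detectable triples are at most $e^{C\Lambda}$. The total failure probability is at most $\alpha^{-1}e^{(2C-cK)\Lambda}$. For large $K$ this is below $e^{-\Lambda}\le\delta$.

Steps 1 and 2 prove the theorem. ∎

*Proof of Corollary 4.2.* Constants may now also depend on $\kappa$. Put $d=\delta_{n'}$, $\delta=C_2d$ and $h=(\eta\delta/L)^{1/s}$, with $C_2\ge1$ to be chosen.

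If $\delta\ge1/16$, the claim follows from $\overline m-\underline m\le2M$. Otherwise $h\le1/4$, every point of $\mathcal X_0$ is regular, and $\Lambda\le C\eta^{-1}\log(1/d)$.

In both models $n\eta^{2p+6}\ge cn'$. Since $v$ is nonincreasing, the left side of (4.1) is at least

$$cC_2\,n\eta^{2p+5}d^{1+p/s}v(1/d)^2\ge c\,C_2\,\eta^{-1}\log(1/d).$$

So (4.1) holds for large $C_2$, and Theorem 4.1 applies. ∎

### A.3 Proof of Proposition 2.3

Let $N_\sigma$ denote the $N(0,\sigma^2)$ density, and let $\varphi_0(t)=1/(1-it)$ be the characteristic function of $\mathrm{Exp}(1)$. Define

$$a_0(t)=e^{-\sigma^2t^2/2}\Big(\cos\delta t-\frac{\sin\delta t}t\Big),\qquad b_0(t)=e^{-\sigma^2t^2/2}\,\frac{\sin\delta t}t.$$

Direct calculation gives

$$a_0(t)\varphi_0(t)+b_0(t)=e^{-i\delta t}e^{-\sigma^2t^2/2}\varphi_0(t). \tag{A.3}$$

The right side is the characteristic function of $\varepsilon-\delta$.

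Put $I(y)=\int_0^\delta e^{-u^2/(2\sigma^2)}\cosh(uy/\sigma^2)\,du$. For $\delta\le\min(\sigma,1/10)$, the inverse Fourier transforms of $a_0$ and $b_0$ are, respectively,

$$N_\sigma(y)\big\{e^{-\delta^2/(2\sigma^2)}\cosh(\delta y/\sigma^2)-I(y)\big\}\ge\tfrac12N_\sigma(y),\qquad N_\sigma(y)I(y)\ge\tfrac\delta2N_\sigma(y). \tag{A.4}$$

They are even and positive, with masses $1-\delta$ and $\delta$. After normalization they are the noise densities of the two types, and (A.3) is the required representation. ∎

### A.4 Proof of Theorem 4.3

We modify $a_0$ and $b_0$ so that they become nonnegative, while changing the law of output very little. Write $\chi^2(f'\|f)=\int(f'-f)^2/f$ for densities $f'$ and $f$.

**Lemma A.1.** *Let $f$ be the density of $\varepsilon$ under $P_0$, and let $0<\delta\le1/10$. There is a variable $\varepsilon'$ in Model II with $\kappa=\pi/2$, satisfying (C2) and (C3) with $L=3$, such that the density $f'$ of $\varepsilon'+\delta$ obeys*

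$$\chi^2(f'\|f)\le C\delta\,v\big(1/(12\delta)\big)^2$$

*for an absolute constant $C$.*

*Proof.* Let $f_0$ be the $\mathrm{Exp}(1)$ density and $f_\sigma=f_0*N_\sigma$, so that $f=\int f_\sigma\,dG(\sigma)$. We use three bounds:

$$f_\sigma(y-\delta)\le e^\delta f_\sigma(y), \tag{A.5}$$

$$f_\sigma(y)\ge c\,\frac{\min(\sigma,1)\,N_\sigma(y)}{1+|y|/\sigma}\qquad(\sigma>0), \tag{A.6}$$

$$f_\sigma\le Cf_{\sigma'}\qquad(0\le\sigma\le\sigma'\le1). \tag{A.7}$$

The first is inherited from $f_0$. For the second, restrict $\int_0^\infty e^{-u}N_\sigma(y-u)\,du$ to $u\le\min(\sigma,1)/(1+|y|/\sigma)$.

For the third, note that $f_\sigma(y)=e^{\sigma^2/2-y}\Phi(y/\sigma-\sigma)$. For $y\ge0$ and $\sigma\le1$, this lies between two constant multiples of $e^{-y}$. For $y<0$, Mills' inequality and (A.6) give $f_\sigma(y)\le\Phi(y/\sigma')\le Cf_{\sigma'}(y)$.

Put $u(\sigma)=e^{-\sigma^2/(288\delta^2)}$, so that $\int u\,dG=v(1/(12\delta))$. We draw $\sigma$ from $G$ and define $\varepsilon'$ conditionally on it. We will show that the conditional density $f'_\sigma$ of $\varepsilon'+\delta$ satisfies

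$$\chi^2(f'_\sigma\|f_\sigma)\le C\delta\,u(\sigma)^2. \tag{A.8}$$

*Small scales, $\sigma\le16\delta$.* Let $\varepsilon'$ have density $f_\sigma$. By (A.5) the divergence is at most $e^\delta-1$. Since $u(\sigma)\ge e^{-1}$, (A.8) holds.

*Large scales, $\sigma>16\delta$.* Put $\zeta=\delta/\sigma$, and let $k$ be the largest multiple of 4 not exceeding $1/(64\zeta^2)$. Then $k\ge\max\{4,1/(128\zeta^2)\}$. Define

$$a(t)=a_0(t)+2(\delta t)^ke^{-\sigma^2t^2/2},\qquad b(t)=b_0(t)+\delta(\delta t)^ke^{-\sigma^2t^2/2}.$$

Treating $|\delta t|\le1$ and $|\delta t|>1$ separately shows that $a(t)\ge\frac25e^{-\sigma^2t^2/2}$ and $b(t)\ge0$.

Let $He_j$ be the monic Hermite polynomials for the standard normal law, and put $H_j(y)=\zeta^jHe_j(y/\sigma)$. Since $4$ divides $k$, the inverse transform of $(\delta t)^ke^{-\sigma^2t^2/2}$ is $H_kN_\sigma$.

The zeros of $He_k$ are symmetric and lie in $[-2\sqrt k,2\sqrt k]$. Hence $He_k\ge-(4k)^{k/2}$, and $H_k\ge-4^{-k}$. By (A.4), the inverse transforms of $a$ and $b$ are positive.

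We may therefore define $\varepsilon'$ through two types:

- with probability $1-\delta$, take $U\sim\mathrm{Exp}(1)$ and $\varphi_V=a/(1-\delta)$;
- with probability $\delta$, take $U=0$ and $\varphi_V=b/\delta$.

By (A.3) and the identity $t\varphi_0=i(1-\varphi_0)$, the density of $\varepsilon'$ differs from $f_\sigma(\cdot+\delta)$ by

$$\delta\Big[H_kN_\sigma\pm2\big\{H_{k-1}N_\sigma-(H_{k-1}N_\sigma)*f_0\big\}\Big].$$

The sign plays no role. For a standard normal $\xi$ we have $E\,He_j(\xi)^2=j!$ and $E\,\xi^2He_j(\xi)^2=(2j+1)j!$. So for $j\in\{k-1,k\}$,

$$\int(1+|y|/\sigma)H_j^2N_\sigma\le(1+\sqrt{2j+1})\,64^{-j}\le Ce^{-k}.$$

By (A.6), $\int(H_jN_\sigma)^2/f_\sigma\le Ce^{-k}/\min(\sigma,1)$. By Cauchy–Schwarz, $\int((H_jN_\sigma)*f_0)^2/f_\sigma\le\int H_j^2N_\sigma$. Together with (A.5), these give

$$\chi^2(f'_\sigma\|f_\sigma)\le\frac{C\delta^2e^{-k}}{\min(\sigma,1)}\le C\delta\,u(\sigma)^2,$$

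which is (A.8).

*Membership.* Every type used belongs to Model II with $\kappa=\pi/2$. The exponential types contribute at most 1 to the density of $\varepsilon'$. The efficient types contribute at most $\sup_\sigma(2\pi)^{-1}\int b\le1$. This gives (C2).

Next, $\varphi_{\varepsilon'}=\bar a\varphi_0+\bar b$ with $\bar a\ge\frac25v$ and $\bar b\ge0$. Since $\operatorname{Re}\varphi_0\ge0$, we get $|\varphi_{\varepsilon'}(t)|\ge\frac25v(t)/(1+t)$. This gives (C3).

*Mixing over $\sigma$.* Write $\|d\|^2=\int d^2/f$ and $d_\sigma=f'_\sigma-f_\sigma$. Let $\tau$ be a median of $G$. Then $\tau\le1$ and $G([\tau,1])\ge1/4$.

By (A.7), $f\ge cf_\sigma$ for every $\sigma\le\tau$. Minkowski's inequality and (A.8) give

$$\Big\|\int_{\sigma\le\tau}d_\sigma\,dG\Big\|\le C\sqrt\delta\int u\,dG.$$

For the remaining scales, Cauchy–Schwarz gives

$$\Big\|\int_{\sigma>\tau}d_\sigma\,dG\Big\|^2\le\int_{\sigma>\tau}\chi^2(f'_\sigma\|f_\sigma)\,dG\le C\delta\,u(\tau)^2.$$

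Finally $u(\tau)\le2\int u\,dG$, because $G([0,\tau])\ge1/2$. ∎

*Proof of Theorem 4.3.* We may assume that $\delta_n$ is small, since otherwise the stated bounds are vacuous for large $C$.

Fix a smooth function $\Gamma$ supported in $(-1,1)^p$ with $0\le\Gamma\le1=\Gamma(0)$. Put $\delta=c_3\delta_n$ and $h=(\delta/c_2)^{1/s}$, with $c_3\le1/12$. Choose $J\ge ch^{-p}$ disjoint balls of radius $h$ in $\mathcal X_0$, with centres $x^{(j)}$, and set

$$m_j(x)=m_0(x)-\delta\,\Gamma\big((x-x^{(j)})/h\big).$$

The partial derivatives of $m_0$ are at least $1/(2p)$, and its Hessian is $-1/(2p)$ times the identity. So for small $c_2=c_2(p)$, each $m_j$ is $s$-smooth and belongs to $\mathcal M_s$.

Define $P_j$ as follows. The design is uniform and the frontier is $m_j$. At each $x$, the error law is the one given by Lemma A.1 for the offset $m_0(x)-m_j(x)$, and it is unchanged where this offset is zero. Then $P_j\in\mathcal P$. The bound in Lemma A.1 increases with the offset, so

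$$n\,\chi^2(P_j\|P_0)\le Cnh^p\delta\,v(1/\delta_n)^2\le Cc_3\log(1/\delta_n)\le\frac p{2s}\log(1/\delta_n)$$

for small $c_3=c_3(p)$.

Let $R_j$ be the likelihood ratio of $P_j^n$ to $P_0^n$. The perturbations have disjoint supports in $x$, so $E_0R_jR_k=1$ for $j\ne k$. For $\bar P=J^{-1}\sum_jP_j^n$ we obtain

$$\chi^2(\bar P\|P_0^n)\le J^{-1}\delta_n^{-p/(2s)}\le C\delta_n^{p/(2s)}.$$

The total variation distance between $\bar P$ and $P_0^n$ is thus at most $C\delta_n^{1/8}$.

For (a) we use the standard argument of Low (1997). Under $\bar P$, the band contains some $m_j$ with $j\ge1$ with probability at least $1-\alpha$. Under $P_0^n$ it therefore contains both $m_0$ and some such $m_j$ with probability at least $1-2\alpha-C\delta_n^{1/8}$. On this event its width at $x^{(j)}$ is at least $\delta$.

For (b), consider the event $\{\sup_{\mathcal X_0}|\widehat m-m_0|<\delta/2\}$. On it, $\widehat m$ is at distance at least $\delta/2$ from every $m_j$ with $j\ge1$. Off it, $\widehat m$ is at distance at least $\delta/2$ from $m_0$. The error probability under $P_0$ and the average error probability under the $P_j$ thus sum to at least $1-C\delta_n^{1/8}$. ∎
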